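\documentclass[smallextended,envcountsect]{svjour3}
\smartqed
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\pf}{\noindent{\it\textbf{Proof}} }
\begin{document}

\title{Phase transitions for the norm-based robust solutions in vector optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We find how many objectives guarantee that a convex Vector Optimization Problem (VOP) has a solution which can be fixed in advance and stays efficient under random linear perturbations of any size. The threshold depends only on the ordering cone and the number $n$ of variables, and it is attained by minimizing one weighted sum. For $p$ objectives and the natural cone, the weights are equal and the threshold is $p=2n+O(\sqrt n)$. Above it, this minimizer is with high probability a norm-based robust efficient solution of the perturbed problem, with an explicit radius independent of the objectives and the constraints. Below it, there is a problem in which every fixed point fails. The proof extends Gordon's inequality to Gaussian matrices with an arbitrary mean. We also show that $p>n$ is the threshold for existence in nonconvex nonsmooth problems: for almost every linear perturbation, the values of the robust solutions are dense in the efficient frontier.
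\end{abstract}

\section{Introduction}

A solution of a multi-objective model usually has to be selected before the coefficients of the model are known exactly. Norm-based robustness guards against this. An efficient solution is robust if it stays efficient when any sufficiently small linear map is added to the objective function.

We address two questions about this notion. Can one select, from the nominal data alone, a solution that will be robust for the true problem even when the error is large? And when do robust solutions exist at all? The related work falls into three groups: deterministic, generic, and probabilistic.

The deterministic theory began with Georgiev et al. \cite{geo} and was continued by Goberna et al. \cite{gob} and Zamani et al. \cite{zam}. Rahimi and Soleimani-damaneh carried it over to general ordering cones \cite{rs18}. In \cite{rs19}, which is our starting point, they characterized robustness for convex problems under a Constraint Qualification (CQ). Their condition asks that the generalized gradients of the objectives, together with the normal cone, positively span the decision space. Banach spaces are treated in \cite{rs25}. These characterizations test a given point. They do not say whether any point passes the test, or which one to choose.

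On the generic side, properly efficient points are dense in the efficient frontier under mild assumptions, by the theorems of Arrow, Barankin and Blackwell \cite{abb} and Henig \cite{hen}. The effect of generic linear perturbations is understood for smooth strongly convex VOPs \cite{ham,ich} and for scalar semialgebraic problems \cite{dil}.

On the probabilistic side, Wendel \cite{wen} computed the probability that $p$ independent, symmetrically distributed vectors positively span $\R^n$. It passes from near $0$ to near $1$ around $p=2n$. Gordon's inequality \cite{gor} gives the analogue for general cones; see \cite{al,almt}. In our setting, these results cover the case where all nominal gradients vanish. Gaussian vectors with a common mean are studied in \cite{kz}. For the ordinary singular values of a square Gaussian matrix, a deterministic shift is known to be harmless \cite{sni,ban}, and Hu et al. \cite{hsw} have estimated the least singular value of a shifted matrix by Gordon's method. In the presence of a cone, a shift can destroy the spanning property. We know of no earlier sharp threshold that is uniform over the shifts arising at an efficient solution.

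Our main result, Theorem \ref{main}, answers the first question for the class of all convex problems. For the natural ordering it reads as follows. Let $\bar x$ minimize a sum $f_1+\dots+f_p$ of convex functions over a convex subset of $\R^n$. Add to each $f_i$ a linear function, all coefficients being independent $N(0,\sigma^2)$ variables. Then, with probability at least $1-\exp(-t^2/2)$, the point $\bar x$ is a robust efficient solution of the perturbed problem with radius
$$\sigma\big(\sqrt{p/2}-\sqrt n-2-t\big),$$
whenever this number is positive. This holds for every $\sigma>0$, without smoothness, strong convexity or a CQ. No rule for selecting $\bar x$ improves the threshold $p\approx2n$. For a general cone we determine the threshold of each weight vector, and show that the best weights are given by a Steiner point of the dual cone.

Theorem \ref{dense} answers the second question. Let the feasible set be any compact set, and let the objectives be Lipschitz and directionally differentiable. If $p>n$, then for almost every linear perturbation every efficient value is a limit of robust ones. This can fail if $p\le n$, and it can fail for merely Lipschitz objectives, however many there are. Both theorems thus concern models with many criteria, such as those with one objective for each agent or scenario.

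Section \ref{prelim} fixes notation and quotes the tools. Section \ref{comp} proves the extension of Gordon's inequality. Convex problems are treated in Section \ref{convex} and nonconvex ones in Section \ref{nonconvex}. Section \ref{concl} closes with an open question.

\section{Preliminaries}\label{prelim}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\Sph^{m-1}$ for the unit sphere of $\R^m$. The space of real $p\times n$ matrices is $M(p,n)$, and its open ball of radius $r$ about $0$ is $M(p,n;r)$. We put $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. A random vector or matrix is standard Gaussian if its entries are independent $N(0,1)$ variables. The symbols $g\in\R^p$ and $G\in M(p,n)$ always denote such objects.

Throughout, $p\ge2$, and $K\subseteq\R^p$ is a closed, convex, pointed cone with nonempty interior. Its dual cone is
$$K^+:=\{\mu\in\R^p:~\mu^Ty\ge0,~\forall y\in K\}.$$
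The set $\Omega\subseteq\R^n$ is nonempty and $f:\R^n\to\R^p$ is locally Lipschitz. We call $f$ $K$-convex if $\mu^Tf$ is convex for each $\mu\in K^+$. For $C\in M(p,n)$, consider
\begin{equation}\tag{$P_C$}
\min\,F_C(x):=f(x)+Cx\quad s.t.\quad x\in\Omega .
\end{equation}
The nominal problem is $(P_0)$.

\begin{definition}\cite{rs18,rs19}
A point $\bar x\in\Omega$ is an efficient solution of $(P_C)$ if no $x\in\Omega$ satisfies $F_C(x)-F_C(\bar x)\in-K\setminus\{0\}$. It is a norm-based robust efficient solution of $(P_C)$ with radius $r>0$ if it is efficient for $(P_{C+C'})$ whenever $C'\in M(p,n;r)$. We abbreviate this to \emph{robust solution}.
\end{definition}

Let $\Pi$ be the projection onto $K^+$, and set
$$\Delta(y):=dist(y,-K),\qquad \Delta_0(y):=\max\{\mu^Ty:~\mu\in K^+\cap\Sph^{p-1}\}.$$
Both functions are convex, positively homogeneous, $1$-Lipschitz, and nondecreasing along $K$. By Moreau's decomposition, $y-\Pi(y)\in-K$, and
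\begin{equation}\label{moreau}
\Delta(y)=\|\Pi(y)\|=\Delta_0(y)_+,\qquad \Delta(y+v)\le\|\Pi(y)+v\|.
\end{equation}
For $\bar x\in\Omega$, define
$$\rho(\bar x,C):=\inf_{x\in\Omega\setminus\{\bar x\}}\frac{\Delta(F_C(x)-F_C(\bar x))}{\|x-\bar x\|}.$$
The next lemma is a form of the known link between robust and isolated efficiency \cite{rs18,rs25}.

\begin{lemma}\label{radius}
Let $r>0$. The point $\bar x$ is a robust solution of $(P_C)$ with radius $r$ if and only if $r\le\rho(\bar x,C)$.
\end{lemma}
\pf For $x\in\Omega\setminus\{\bar x\}$, write $d=x-\bar x$ and $y=F_C(x)-F_C(\bar x)$. If $\|C'\|<\rho(\bar x,C)$, then $\Delta(y+C'd)\ge\Delta(y)-\|C'\|\|d\|>0$, so $x$ does not dominate $\bar x$ in $(P_{C+C'})$. If $r>\rho(\bar x,C)$, then $\|y+k\|<r\|d\|$ for some such $x$ and some $k\in K\setminus\{0\}$. The matrix $C'=-(y+k)d^T/\|d\|^2$ lies in $M(p,n;r)$ and gives $y+C'd=-k$. \qed

\medskip
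We use four known facts.
\begin{itemize}
\item[(F1)] \cite{bl} If $Y$ is a standard Gaussian vector conditioned on a nonempty open convex set, and $\psi$ is locally Lipschitz, then $Var\,\psi(Y)\le\E\|\nabla\psi(Y)\|^2$.
\item[(F2)] \cite[Theorem 5.6]{blm} If $Y$ is standard Gaussian, $\psi$ is $1$-Lipschitz and $t\ge0$, then $\PP\{\psi(Y)\le\E\psi(Y)-t\}\le\exp(-t^2/2)$.
\item[(F3)] (Gordon \cite{gor}, in the form of \cite[Theorem I.1]{toh}.) Let $S\subseteq\Sph^{n-1}$ and $T\subseteq\Sph^{p-1}$ be nonempty and compact, and let $\psi$ be continuous on $S\times T$. Let $G$, $g$, $h\in\R^n$ and $\xi\in\R$ be independent and standard Gaussian. Then
$$\xi+\min_{d\in S}\max_{\mu\in T}\{\mu^TGd+\psi(d,\mu)\}$$
stochastically dominates $\min_{d\in S}\max_{\mu\in T}\{\mu^Tg+h^Td+\psi(d,\mu)\}$.
\item[(F4)] \cite{gor} If $T\subseteq\Sph^{p-1}$ is nonempty and compact, and $H\in M(p,m)$ is standard Gaussian, then
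$$\E\min_{\mu\in T}\|H^T\mu\|\ge\frac{m}{\sqrt{m+1}}-\E\max_{\mu\in T}\mu^Tg.$$
\end{itemize}

The function $W(u):=\E\,\Delta(g+u)$ is convex and smooth on $\R^p$. Our thresholds are expressed through it.

\begin{definition}
Set $w_K:=W(0)$ and $\lambda_K:=\nabla W(0)$. For $\lambda\in K^+\setminus\{0\}$, set
$$w(\lambda):=\inf\{W(u):~\lambda^Tu=0\}.$$
\end{definition}

Thus $w_K$ is the Gaussian width of $\{\mu\in K^+:\|\mu\|\le1\}$, and $\lambda_K$ is the Steiner point of this set.

\begin{lemma}\label{weights}
\begin{itemize}
\item[(i)] $\lambda_K\in int\,K^+$. Moreover, $w(\lambda)\le w_K$, with equality if and only if $\lambda$ is a positive multiple of $\lambda_K$.
\item[(ii)] If $K=K^+$, then $\sqrt{p/2}-1\le w_K\le\sqrt{p/2}$. If $K=\R^p_+$, then the entries of $\lambda_K$ are equal.
\end{itemize}
\end{lemma}
\pf (i) We have $\lambda_K=\E\nabla\Delta(g)$. Let $k\in K\setminus\{0\}$. By monotonicity, $k^T\nabla\Delta\ge0$ almost everywhere. The inequality is strict on $int\,K^+$, where $\nabla\Delta(y)=y/\|y\|$. Hence $k^T\lambda_K>0$, and so $\lambda_K\in int\,K^+$. Clearly $w(\lambda)\le W(0)$. Equality means that $0$ minimizes the convex function $W$ on $\lambda^\perp$, that is, $\nabla W(0)$ is parallel to $\lambda$.

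(ii) If $K=K^+$, then $\|g\|^2=\Delta(g)^2+\Delta(-g)^2$, so $\E\Delta(g)^2=p/2$. By (F1), $p/2-1\le w_K^2\le p/2$, which gives the bounds. The last claim follows by permuting the coordinates. \qed

\section{A Comparison Inequality}\label{comp}

For $X\in M(p,n)$, let
$$s(X):=\min_{d\in\Sph^{n-1}}\Delta(Xd).$$
This is the robustness radius of the origin for the linear objective $Xx$ on $\R^n$. It is a restricted singular value in the sense of \cite{al}, and it is $1$-Lipschitz in $X$. Gordon's inequality gives $\E s(G)\ge w_K-\sqrt n$. We need a bound for $s(A+G)$ that does not deteriorate as $A$ grows.

After (F3) is applied, the minimizing direction $d$ is random, and $Ad$ can cancel part of $g$. We cut the Gaussian space into convex cells on which $d$ always has the same mean, and which are essentially $n$-dimensional. Cutting of this kind, by the Borsuk--Ulam theorem, goes back to the localization method of Gromov and Milman \cite{gm}, Lov\'asz and Simonovits \cite{ls}, and Gromov \cite{gro}. We prove the version that we need.

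\begin{lemma}\label{cells}
Let $Y$ be standard Gaussian in $\R^N$, where $N>n$, and let $z:\R^N\to\R^n$ be bounded and measurable. For every $\varepsilon>0$, there is a finite partition $\mathcal P$ of $\R^N$, up to a null set, into nonempty open convex sets such that
$$\E_Pz(Y)=\E z(Y),\quad\forall P\in\mathcal P,\qquad\mbox{and}\qquad\sum_{P\in\mathcal P}\pi_Pv_P\le n+\varepsilon .$$
Here $\E_P$ is the expectation given $Y\in P$, $\pi_P=\PP\{Y\in P\}$, and $v_P=\E_P\|Y-\E_PY\|^2$.
\end{lemma}
\pf We may assume $\E z(Y)=0$. Call a finite partition into nonempty open convex sets admissible if $\E_Pz(Y)=0$ for every cell $P$. The trivial partition is admissible. Given $\eta>0$, choose an admissible $\mathcal P$ for which $\sum_P\pi_Pv_P$ is within $\eta$ of the infimum over all admissible partitions.

Fix $P\in\mathcal P$. By (F1), the eigenvalues of the conditional covariance matrix of $Y$ are at most $1$. Let $\beta_P$ be the $(n+1)$-st largest, so that
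\begin{equation}\label{trace}
v_P\le n+N\beta_P .
\end{equation}
Let $L$ be spanned by orthonormal eigenvectors for the $n+1$ largest eigenvalues. For a unit vector $\theta\in L$, put $Z_\theta=\theta^T(Y-\E_PY)$. The map
$$\theta\longmapsto\E_P[z(Y)\,sign(Z_\theta)]$$
from the unit sphere of $L$ to $\R^n$ is odd and continuous. By the Borsuk--Ulam theorem it vanishes at some $\theta$. Write $Z=Z_\theta$, and split $P$ into $P_\pm=P\cap\{\pm Z>0\}$. Both parts are nonempty, open and convex, and $z(Y)$ has mean zero on each.

Let $q_\pm=\pi_{P_\pm}/\pi_P$. Then
\begin{align*}
v_P-\sum_\pm q_\pm v_{P_\pm}&=\sum_\pm q_\pm\|\E_{P_\pm}Y-\E_PY\|^2\\
&\ge\Big(\sum_\pm q_\pm|\E_{P_\pm}Z|\Big)^2=(\E_P|Z|)^2 .
\end{align*}
Put $b=\E_PZ^2\in[\beta_P,1]$. Applying (F1) to $Z^2$ gives $\E_PZ^4\le b^2+4b\le5b$. By H\"older's inequality, $b^3\le(\E_P|Z|)^2\,\E_PZ^4$. Hence $(\E_P|Z|)^2\ge\beta_P^2/5$.

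Splitting every cell in this way gives another admissible partition. The choice of $\mathcal P$ therefore forces $\sum_P\pi_P\beta_P^2\le5\eta$. By (\ref{trace}) and the Cauchy--Schwarz inequality, $\sum_P\pi_Pv_P\le n+N\sqrt{5\eta}$. It remains to take $\eta$ small. \qed

\medskip
The following theorem is the core of the paper.

\begin{theorem}\label{shift}
For every $A\in M(p,n)$,
$$\E\,s(A+G)\ge\min_{\|d\|\le1}W(Ad)-\sqrt n-1 .$$
In particular, if $\lambda\in K^+\setminus\{0\}$ and $A^T\lambda=0$, then $\E\,s(A+G)\ge w(\lambda)-\sqrt n-1$.
\end{theorem}
\pf Apply (F3) with $S=\Sph^{n-1}$, $T=K^+\cap\Sph^{p-1}$ and $\psi(d,\mu)=\mu^TAd$. The first variable in (F3) is at most $\xi+s(A+G)$, and the second is
$$\Phi:=\min_{d\in\Sph^{n-1}}\{\Delta_0(g+Ad)+h^Td\}.$$
Taking positive parts and expectations gives
\begin{equation}\label{gordon}
\E\,s(A+G)+\frac1{\sqrt{2\pi}}\ge\E\,\Phi_+ .
\end{equation}

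Let $z=z(g,h)\in\Sph^{n-1}$ be a measurable choice of a minimizer. Put $d_0=\E z$ and $u=Ad_0$, and note that $\|d_0\|\le1$. Apply Lemma \ref{cells} to $Y=(g,h)\in\R^{p+n}$ and $z$. Fix a cell $P$, and write
$$\bar g=\E_Pg,\quad\bar h=\E_Ph,\quad v_1=\E_P\|g-\bar g\|^2,\quad v_2=\E_P\|h-\bar h\|^2 .$$
Thus $v_1+v_2=v_P$. With $D:=\E_P\Delta(g+u)$, we claim that
\begin{equation}\label{claim}
\E_P\Phi_+\ge D-\sqrt{v_P}-\E_P(h^Td_0)_- .
\end{equation}

This is trivial if $D\le\sqrt{v_P}$, so assume $D>\sqrt{v_P}$. By (\ref{moreau}),
$$D^2\le\E_P\Delta(g+u)^2\le\E_P\|\Pi(\bar g+u)+g-\bar g\|^2=\Delta(\bar g+u)^2+v_1 .$$
Hence $\Delta(\bar g+u)>0$, and therefore
$$\Delta_0(\bar g+u)=\Delta(\bar g+u)\ge\sqrt{D^2-v_1}.$$
Since $\E_Pz=d_0$ and $\|z\|=1$, the convexity of $\Delta_0$ gives
\begin{align*}
\E_P\Phi&\ge\Delta_0(\bar g+u)+\bar h^Td_0+\E_P[(h-\bar h)^Tz]\\
&\ge\sqrt{D^2-v_1}-\sqrt{v_2}-\E_P(h^Td_0)_- .
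\end{align*}
Finally,
$$\sqrt{D^2-v_1}-\sqrt{v_2}=\frac{D^2-v_P}{\sqrt{D^2-v_1}+\sqrt{v_2}}\ge\frac{D^2-v_P}{D+\sqrt{v_P}}=D-\sqrt{v_P}.$$
This proves (\ref{claim}).

Multiply (\ref{claim}) by $\pi_P$ and sum over the cells. By the concavity of the square root,
$$\E\,\Phi_+\ge W(Ad_0)-\sqrt{n+\varepsilon}-\frac1{\sqrt{2\pi}} .$$
Let $\varepsilon\downarrow0$, and use (\ref{gordon}) and $2/\sqrt{2\pi}<1$. The last assertion follows because $\lambda^TAd=0$ for all $d$. \qed

\medskip
The $n$ units of variance left by Lemma \ref{cells} are shared between $g$ and $h$. This is why the shift costs no more than the term $\sqrt n$ already present in Gordon's inequality.

\section{Phase Transition for Convex Problems}\label{convex}

We first pass from a convex problem to a linear one. We use Clarke's generalized Jacobian in place of the product of the generalized gradients of the components. As a result, the CQ of \cite{rs19} is not needed.

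\begin{lemma}\label{linear}
Let $\Omega$ be convex, $f$ be $K$-convex, and $\lambda\in K^+\setminus\{0\}$. If $\bar x$ minimizes $\lambda^Tf$ over $\Omega$, then there is $A\in M(p,n)$ with $A^T\lambda=0$ such that
$$\rho(\bar x,C)\ge s(A+C),\qquad\forall C\in M(p,n).$$
\end{lemma}
\pf Let $J$ be the convex hull of all limits of Jacobians $Df(x_\nu)$, where $x_\nu\to\bar x$ and $f$ is differentiable at $x_\nu$. By $K$-convexity, $f(x)-f(x_\nu)-Df(x_\nu)(x-x_\nu)\in K$ for all $x$. Taking limits and convex combinations, we get
$$f(x)-f(\bar x)-B(x-\bar x)\in K,\qquad\forall(x\in\R^n,~B\in J).$$
The chain rule \cite[Theorem 2.6.6]{cla} gives $\partial(\lambda^Tf)(\bar x)=\{B^T\lambda:B\in J\}$. By the optimality of $\bar x$ \cite[Theorem 27.4]{roc}, some $\zeta=B^T\lambda$ in this set satisfies $\zeta^T(x-\bar x)\ge0$ on $\Omega$.

Choose $e\in int\,K$ with $\lambda^Te=1$, and put $A=B-e\zeta^T$. Then $A^T\lambda=0$, and $f(x)-f(\bar x)-A(x-\bar x)\in K$ for all $x\in\Omega$. Since $\Delta$ is nondecreasing along $K$,
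$$\Delta(F_C(x)-F_C(\bar x))\ge\Delta((A+C)(x-\bar x))\ge s(A+C)\|x-\bar x\|$$
for all $x\in\Omega$. \qed

\medskip
We can now prove the main result.

\begin{theorem}\label{main}
Let $\lambda\in K^+\setminus\{0\}$ and $\sigma>0$.
\begin{itemize}
\item[(i)] Let $\Omega$ be convex, $f$ be $K$-convex, and $\bar x$ minimize $\lambda^Tf$ over $\Omega$. Suppose that $t\ge0$ and
$$r:=w(\lambda)-\sqrt n-1-t>0 .$$
Then, with probability at least $1-\exp(-t^2/2)$, the point $\bar x$ is a robust solution of $(P_{\sigma G})$ with radius $\sigma r$.
\item[(ii)] Suppose that $t:=\sqrt n-w(\lambda)-1>0$. Then there is a $K$-convex quadratic $f$ on $\Omega=\R^n$ such that $\lambda^Tf$ has a unique minimizer, and this minimizer is efficient for $(P_{\sigma G})$ with probability at most $\exp(-t^2/2)$.
\item[(iii)] Suppose that $t:=\sqrt n-w_K-1>0$. Let $\Omega=\R^n$ and $f(x)=\|x\|^2e$, where $e\in int\,K$. Then every fixed $x\in\R^n$ is efficient for $(P_{\sigma G})$ with probability at most $\exp(-t^2/2)$.
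\end{itemize}
\end{theorem}
\pf (i) Take $A$ from Lemma \ref{linear}. Then $\rho(\bar x,\sigma G)\ge\sigma\,s(A/\sigma+G)$. By Theorem \ref{shift}, $\E\,s(A/\sigma+G)\ge r+t$. Now apply (F2) and Lemma \ref{radius}.

(ii) Here $n\ge2$, so we can choose $u$ with $\lambda^Tu=0$ and
$$t':=\sqrt n-1/\sqrt n-W(u)>t .$$
Write $G=(g_1,H)$, where $g_1$ is the first column. Let $\mathcal E$ be the event that
$$\alpha u+Hd'\in-int\,K\quad\mbox{for some }\alpha\in\R,~d'\in\R^{n-1}.$$
Put $T=K^+\cap u^\perp\cap\Sph^{p-1}$, which contains $\lambda/\|\lambda\|$. If $\mathcal E$ fails, then the span of $u$ and the columns of $H$ can be separated from $-int\,K$. This gives $\mu\in T$ with $H^T\mu=0$. Moreover,
$$\E\max_{\mu\in T}\mu^Tg=\E\max_{\mu\in T}\mu^T(g+u)\le W(u).$$
So (F4), with $m=n-1$, and (F2) yield
\begin{equation}\label{escape}
\PP(\mathcal E^c)\le\exp(-t'^2/2)<\exp(-t^2/2).
\end{equation}

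Fix $e\in int\,K$. For $\tau>0$, let $f(x)=\sigma\tau x_1u+\|x\|^2e$. This map is $K$-convex, and $\lambda^Tf=(\lambda^Te)\|x\|^2$ has the unique minimizer $0$. On $\mathcal E$, put $d=(\alpha/\tau,d')$. Then
$$F_{\sigma G}(\varepsilon d)-F_{\sigma G}(0)=\varepsilon\Big[\sigma\Big(\alpha u+Hd'+\frac\alpha\tau g_1\Big)+\varepsilon\|d\|^2e\Big].$$
For each large $\tau$, this lies in $-int\,K$ when $\varepsilon>0$ is small. Thus, on $\mathcal E$, the point $0$ is not efficient for any large $\tau$. By dominated convergence, the probability that $0$ is efficient has upper limit at most $\PP(\mathcal E^c)$ as $\tau\to\infty$. In view of (\ref{escape}), a large $\tau$ gives the required problem.

(iii) Let $U\in M(n,n-1)$ have orthonormal columns orthogonal to $x$. Then $H=GU$ is standard Gaussian. The proof of (\ref{escape}), with $u=0$, shows that with probability at least $1-\exp(-t^2/2)$ there is $d=Ud'$ with $Gd\in-int\,K$. Since $d^Tx=0$,
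$$F_{\sigma G}(x+\varepsilon d)-F_{\sigma G}(x)=\varepsilon\big(\sigma Gd+\varepsilon\|d\|^2e\big)\in-int\,K$$
for small $\varepsilon>0$. \qed

\medskip
Parts (i) and (ii) place the threshold of the weight vector $\lambda$ at $\sqrt n=w(\lambda)$, up to an absolute constant. By Lemma \ref{weights}, the number $w(\lambda)$ is largest exactly on the ray of $\lambda_K$, where it equals $w_K$. Part (iii) shows that no other way of selecting a point from the nominal data passes this threshold.

The radius in (i), for $\lambda=\lambda_K$, has the right order as well. In the problem of part (iii), with $n\ge2$, any unit vector $d\perp x$ gives $\rho(x,\sigma G)\le\sigma\Delta(Gd)$. Hence $\E\rho(x,\sigma G)\le\sigma w_K$.

Only the convexity of $\Omega$ enters part (i), so convex conic and semi-infinite constraints are covered without a CQ. For the natural cone, Lemma \ref{weights}(ii) gives the following.

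\begin{corollary}\label{natural}
Let $K=\R^p_+$, $\sigma>0$ and $t>0$.
\begin{itemize}
\item[(i)] Let $\Omega$ and $f_1,\ldots,f_p$ be convex, and let $\bar x$ minimize $f_1+\dots+f_p$ over $\Omega$. If $r:=\sqrt{p/2}-\sqrt n-2-t>0$, then $\bar x$ is a robust solution of $(P_{\sigma G})$ with radius $\sigma r$, with probability at least $1-\exp(-t^2/2)$.
\item[(ii)] If $\sqrt{p/2}\le\sqrt n-1-t$, $\Omega=\R^n$ and $f_i(x)=\|x\|^2$ for all $i$, then no fixed point is efficient for $(P_{\sigma G})$ with probability greater than $\exp(-t^2/2)$.
\end{itemize}
\end{corollary}

The threshold $p=2n+O(\sqrt n)$ holds for every self-dual cone, including the Lorentz and positive semidefinite cones. In the natural ordering, if the $i$th objective has its own noise level $\sigma_i$, rescaling shows that the threshold is attained by minimizing $\sum_if_i/\sigma_i$.

The next corollary returns to the balls $M(p,n;R)$ used in the definition of robustness.

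\begin{corollary}
Under the assumptions of Theorem \ref{main}(i), let $R>0$ be arbitrary. Then $\bar x$ is a robust solution of $(P_C)$ with radius $rR/\sqrt{pn}$ for all $C\in M(p,n;R)$ outside a subset of relative volume at most $2\sqrt{pn}\exp(-t^2/2)$.
\end{corollary}
\pf Put $N=pn$ and $\sigma=R/\sqrt N$. On $M(p,n;R)$, the density of $\sigma G$ is at least $(2\pi\sigma^2)^{-N/2}\exp(-N/2)$. The product of this number and the volume of the ball is
$$\frac{(N/2)^{N/2}\exp(-N/2)}{\Gamma(N/2+1)}\ge\frac1{2\sqrt N},$$
by Stirling's formula. So the relative volume of a subset is at most $2\sqrt N$ times its probability under $\sigma G$. \qed

\medskip
For example, let $K=\R^p_+$, $p\ge3n$, and $n$ be large. Then the minimizer of the sum stays efficient for all but a fraction $\exp(-cp)$ of every ball of perturbations, where $c>0$ is an absolute constant.

\section{Nonconvex Problems}\label{nonconvex}

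We now allow the solution to depend on the perturbation, and drop convexity. We call $f$ directionally differentiable at $x$ if
$$f'(x;d)=\lim_{\varepsilon\downarrow0}\frac{f(x+\varepsilon d)-f(x)}\varepsilon$$
exists for every $d$. This holds for differentiable maps, for $K$-convex maps, and for maps whose components are regular in the sense of Clarke. Since $f$ is locally Lipschitz, $f'(x;\cdot)$ is Lipschitz and positively homogeneous.

\begin{theorem}\label{dense}
Let $\Omega$ be compact, $f$ be directionally differentiable at each point of $\Omega$, and $p>n$. Then, for Lebesgue almost every $C\in M(p,n)$, Problem $(P_C)$ has robust solutions. Moreover, for each efficient solution $\hat x$ of $(P_C)$, there are robust solutions $x_j$ with $F_C(x_j)\to F_C(\hat x)$.
\end{theorem}
\pf \emph{Step 1: scalarization.} Fix $e\in int\,K$, and let
$$\varphi_0(y):=\max\{\mu^Ty:~\mu\in K^+,~\mu^Te=1\}$$
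be the Gerstewitz function \cite{gw}. It is convex, Lipschitz and nondecreasing along $K$. Also, $\varphi_0(y)\le0$ if and only if $y\in-K$. For $\tau>0$, put $\varphi_\tau(y):=\E\varphi_0(y+\tau g)$. Then $\varphi_\tau\to\varphi_0$ uniformly as $\tau\downarrow0$.

In Steps 1--5 we fix $\tau$ and write $\varphi=\varphi_\tau$. This function is convex and smooth, its gradient is bounded and Lipschitz, and $\varphi(y+te)=\varphi(y)+t$. Furthermore,
\begin{equation}\label{strict}
k^T\nabla\varphi(y)>0,\qquad\forall(y\in\R^p,~k\in K\setminus\{0\}).
\end{equation}
Indeed, by convexity the left side is at least the mean of $\varphi_0(y')-\varphi_0(y'-k)$, where $y'=y+\tau g$. This difference is nonnegative, and it is positive for $y'$ near $k$.

For $\theta=(C,a)\in M(p,n)\times\R^p$, let $\Psi_\theta(x):=\varphi(F_C(x)-a)$. For $\gamma>0$, let $\Theta_\gamma$ be the set of $\theta$ for which some $x(\theta)\in\Omega$ satisfies
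\begin{equation}\label{growth}
\Psi_\theta(x)\ge\Psi_\theta(x(\theta))+\gamma\|x-x(\theta)\|^2,\qquad\forall x\in\Omega .
\end{equation}
Each $\Theta_\gamma$ is closed, since $\Omega$ is compact. On $\Theta:=\bigcup_{\gamma>0}\Theta_\gamma$, put
$$\lambda(\theta):=\nabla\varphi(F_C(x(\theta))-a),$$
and note that $\lambda(\theta)^Te=1$.

\emph{Step 2: $\Theta$ has full measure.} This is a standard use of Alexandrov's theorem. Replacing $C$ by $C+ec^T$ adds $c^Tx$ to $\Psi_\theta(x)$. For fixed $\theta$, the finite concave function
$$V(c):=\min_{x\in\Omega}\{\Psi_\theta(x)+c^Tx\}$$
has a second-order expansion at almost every $c\in\R^n$. At such a point the minimizer is $\bar x=\nabla V(c)$. There is also $b>0$ with $V(c+v)\ge V(c)+v^T\bar x-b\|v\|^2$ for small $v$. Hence, for $x\in\Omega$,
$$\Psi_\theta(x)+c^Tx\ge V(c+v)-v^Tx\ge V(c)-v^T(x-\bar x)-b\|v\|^2 .$$
Take $v=-2\gamma(x-\bar x)$, with $\gamma\le1/(4b)$ small. As $\Omega$ is bounded, one $\gamma$ works for all $x$, and so $(C+ec^T,a)\in\Theta_\gamma$. The claim follows from Fubini's theorem.

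\emph{Step 3: perturbations that keep the minimizer.} For $\theta,\theta'$ in a bounded set, $\Psi_\theta-\Psi_{\theta'}$ is Lipschitz on $\Omega$ with constant $O(\|\theta-\theta'\|)$. This follows by integrating $\nabla_\theta\Psi$ along the segment $[\theta,\theta']$, because $f$ is Lipschitz on $\Omega$ and $\nabla\varphi$ is bounded and Lipschitz. If $\theta,\theta'\in\Theta_\gamma$, adding the two inequalities (\ref{growth}) gives
$$2\gamma\|x(\theta)-x(\theta')\|^2\le O(\|\theta-\theta'\|)\,\|x(\theta)-x(\theta')\| .$$
So $x(\cdot)$ and $\lambda(\cdot)$ are locally Lipschitz on each $\Theta_\gamma$.

For $B\in M(p,n)$ and $\theta=(C,a)\in\Theta$, define
$$B_\theta:=(I-e\lambda(\theta)^T)B,\qquad T_B(\theta):=(C+B_\theta,~a+B_\theta x(\theta)).$$
Then $\lambda(\theta)^TB_\theta=0$, and $T_B$ is locally Lipschitz on each $\Theta_\gamma$.

Let $\theta\in\Theta_\gamma$ with $\|\theta\|\le R$. Write $\bar x=x(\theta)$ and $y(x)=F_C(x)-a$. By the convexity of $\varphi$, for $x\in\Omega$,
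\begin{align*}
\Psi_{T_B(\theta)}(x)&=\varphi\big(y(x)+B_\theta(x-\bar x)\big)\\
&\ge\Psi_\theta(x)+\big(\nabla\varphi(y(x))-\nabla\varphi(y(\bar x))\big)^TB_\theta(x-\bar x)\\
&\ge\Psi_\theta(x)-c_R\|B\|\|x-\bar x\|^2 ,
\end{align*}
where $c_R>0$ does not depend on $\theta$, $B$ or $x$. Equality holds at $x=\bar x$. Consequently, if $\|B\|\le\gamma/(2c_R)$, then
\begin{equation}\label{keep}
T_B(\theta)\in\Theta_{\gamma/2},\qquad x(T_B(\theta))=x(\theta),\qquad\lambda(T_B(\theta))=\lambda(\theta).
\end{equation}

\emph{Step 4: nondegeneracy.} Let
$$\mathcal N_B:=\{\theta=(C,a)\in\Theta:~f'(x(\theta);d)+(C+B_\theta)d=0\mbox{ for some }d\ne0\}.$$
We show that $\mathcal N_0$ is null. The set of pairs $(\theta,B)$ with $\theta\in\mathcal N_B$ is Borel, because $f'(x;d)$ is Borel in $x$ and continuous in $d$.

Fix $\theta$, and let $Q\in M(p-1,p)$ have kernel $\R e$. If $\theta\in\mathcal N_B$, then
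$$QBd=-Q\big(f'(x(\theta);d)+Cd\big)$$
for some $d$ that has a coordinate $d_i=\pm1$. Fix $i$, the sign, and the columns of $QB$ other than the $i$th. The equation then places the $i$th column in the image of a Lipschitz map from $\R^{n-1}$ to $\R^{p-1}$. This image is null, because $n<p$. Since $B\mapsto QB$ is linear and onto, $\theta\notin\mathcal N_B$ for almost every $B$. By Fubini's theorem, $\mathcal N_B$ is null for almost every $B$.

Given $\gamma$ and $R$, choose such a $B$ with $\|B\|\le\gamma/(2c_R)$. Let $\theta\in\mathcal N_0\cap\Theta_\gamma$ with $\|\theta\|\le R$, and put $\theta'=T_{-B}(\theta)$. By (\ref{keep}), we have $\theta'\in\Theta_{\gamma/2}$, $x(\theta')=x(\theta)$ and $B_{\theta'}=B_\theta$. Hence $\theta'\in\mathcal N_B$ and $T_B(\theta')=\theta$. Thus all such $\theta$ lie in $T_B(\mathcal N_B\cap\Theta_{\gamma/2})$. This set is null, being a locally Lipschitz image of a null set. Letting $\gamma\downarrow0$ and $R\to\infty$ along sequences shows that $\mathcal N_0$ is null.

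\emph{Step 5: robustness.} Let $\theta=(C,a)\in\Theta\setminus\mathcal N_0$ and $\bar x=x(\theta)$. First, there is $\kappa>0$ with
\begin{equation}\label{inj}
\|F_C(x)-F_C(\bar x)\|\ge\kappa\|x-\bar x\|,\qquad\forall x\in\Omega .
\end{equation}
Otherwise the ratio of the two norms tends to zero along a sequence $x_\nu\ne\bar x$. Then $F_C(x_\nu)\to F_C(\bar x)$, so $x_\nu\to\bar x$ by (\ref{growth}). Any limit point $d$ of $(x_\nu-\bar x)/\|x_\nu-\bar x\|$ satisfies $f'(\bar x;d)+Cd=0$, which contradicts $\theta\notin\mathcal N_0$.

Next, for $x\in\Omega$, write $y=F_C(x)-F_C(\bar x)=v-k$, where $v=\Pi(y)$ and $k\in K$. The vectors $k$ stay in a bounded set. Let $\bar y=F_C(\bar x)-a$, and let $\ell$ be a Lipschitz constant of $\varphi$. By (\ref{strict}) and compactness, there is $m>0$, independent of $x$, such that
$$\varphi(\bar y)\le\varphi(\bar y+v-k)\le\varphi(\bar y-k)+\ell\|v\|\le\varphi(\bar y)-m\|k\|+\ell\|v\| .$$
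Hence $\|y\|\le(1+\ell/m)\|v\|=(1+\ell/m)\Delta(y)$. With (\ref{inj}), this gives $\rho(\bar x,C)>0$.

\emph{Step 6: density.} By Steps 2, 4 and 5 and Fubini's theorem, almost every $C$ has the following property. For every $j\in\mathbb N$ and almost every $a$, the minimizer of $\varphi_{1/j}(F_C(\cdot)-a)$ over $\Omega$ is a robust solution of $(P_C)$.

Given an efficient solution $\hat x$, choose such points $a_j\to F_C(\hat x)$, with minimizers $x_j$. Then
$$\varphi_{1/j}(F_C(x_j)-a_j)\le\varphi_{1/j}(F_C(\hat x)-a_j)\longrightarrow0 .$$
So each limit point $y\in F_C(\Omega)$ of the bounded sequence $F_C(x_j)$ satisfies $\varphi_0(y-F_C(\hat x))\le0$, that is, $y-F_C(\hat x)\in-K$. The efficiency of $\hat x$ gives $y=F_C(\hat x)$. \qed

\medskip
Two examples show that the hypotheses cannot be dropped. The first concerns the number of objectives.

\begin{example}
Let $p\le n$, let $\Omega$ be the closed unit ball, and let $f(x)=\|x\|^2e$ with $e\in int\,K$. For small $C$, every boundary point is dominated by $0$. At an interior point $x$, the Jacobian $DF_C(x)$ either has a nontrivial kernel or is invertible. In both cases $DF_C(x)d\in-K$ for some $d\ne0$, and so $\rho(x,C)=0$. Thus $(P_C)$ has no robust solution for any small $C$. \qed
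\end{example}

The second shows that the locally Lipschitz class, in which the theory of \cite{rs19} is set, is too large for an existence theorem.

\begin{example}
Let $n$, $p$ and $K$ be arbitrary, and let $\Omega=[0,1]^n$. Let $\{v_j\}$ be a dense sequence in the unit ball of $\R^p$. Define
$$X=\Big\{\sum_{j\ge1}\epsilon_j4^{-j}:~\epsilon_j\in\{0,1\}\Big\},\qquad q\Big(\sum_{j\ge1}\epsilon_j4^{-j}\Big)=\sum_{j\ge1}\epsilon_j4^{-j}v_j .$$
If two points of $X$ first differ in the $j$th digit, then their distance is at least $\frac23\,4^{-j}$, and their images are at most $\frac43\,4^{-j}$ apart. So $q$ extends to a $2$-Lipschitz map on $\R$. Choose $e$ such that $e+v\in int\,K$ whenever $\|v\|\le3$, and put
$$f(x)=q(x_1)+dist(x_1,X)\,e .$$

Let $C\in M(p,n;1)$ have first column $c$. If $x_1\notin X$, then replacing $x_1$ by a nearest point of $X$ changes $F_C$ by an element of $-int\,K$. If $x_1\in X$, then switching its $j$th digit moves $x$ by a distance $4^{-j}$ and changes $F_C$ by $(1-2\epsilon_j)4^{-j}(v_j+c)$. Since $\inf_j\|v_j+c\|=0$, we get $\rho(x,C)=0$. Thus $(P_C)$ has no robust solution for any $C\in M(p,n;1)$.

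The same problem shows that Theorem \ref{main}(i) needs convexity. Let $C,C'\in M(p,n;1)$ have first columns with $c-c'\in int\,K$. Some $v_j$ near $-(c+c')/2$ satisfies $v_j+c\in int\,K$ and $v_j+c'\in-int\,K$. Whatever its $j$th digit is, a point $x$ with $x_1\in X$ is then inefficient for $(P_C)$ or for $(P_{C'})$. By Fubini's theorem, each fixed point is efficient only for a null set of matrices in $M(p,n;1)$. \qed
\end{example}

\section{Conclusions}\label{concl}

Norm-based robustness is governed by two thresholds. When there are more objectives than variables, robust solutions exist and approximate the whole efficient frontier for almost every linear perturbation, without convexity or smoothness. When $w_K$ exceeds $\sqrt n$ by a large constant, a single weighted-sum solution of any convex problem is robust after most perturbations, whatever their size. For the natural cone this happens at $p=2n+O(\sqrt n)$, with equal weights. Neither threshold can be lowered in general.

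We have located the second transition up to a window of width $O(\sqrt n)$, but we have not found the exact worst-case probability inside the window. Let $p$ independent Gaussian vectors in $\R^n$ have identity covariance and means that sum to zero. Is the probability that their convex hull contains the origin always at least Wendel's value $2^{1-p}\sum_{k\ge n}\binom{p-1}{k}$? Theorem \ref{shift} confirms this at the level of the threshold. The exact inequality remains open.

\end{document}
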